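\documentclass[aps,pre,reprint]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A short proof of the three-type dichotomy for purely competitive dynamics without mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Veller and Rajpaul classified the behavior of an infinite population of three types under a purely competitive dynamics, assuming positive payoffs, no ties between different types, and no mutations. We give a short, self-contained proof of this classification. A type that beats both others takes over whenever it is initially present. If there is no such type, there is exactly one mixed fixed point, and every other interior trajectory approaches the boundary and passes ever closer to the three pure states in rotation. The approach to the boundary comes from a known Lyapunov function. The rotation, usually derived from a six-sector itinerary, follows here from one observation: when the rarest type changes, two types are rare at once. For mutation rates between $0$ and $2/3$, we also prove that the fixed point is unique and give an explicit criterion for its linear stability.
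\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In a knock-out tournament, a match between two contestants of the same type sends that type to the next round whoever wins. The fortunes of a type then depend only on its matches against other types. Veller and Rajpaul \cite{VR} built an evolutionary dynamics on this principle. Their main theorem, stated in four parts as Thms.~1--4 of Ref.~\cite{VR}, is a dichotomy for three types without mutations. Either one type beats both others and takes over if present, or the types beat each other in a cycle and the unique mixed fixed point is unstable. Their proof solves a linear system for that point and computes the eigenvalues of the Jacobian there. They complete the picture numerically, finding that in the cyclic case the population oscillates among the three near-pure states.

The same map has a longer history as a Volterra quadratic stochastic operator. Its most symmetric cyclic form was explored by Menzel, Stein and Ulam \cite{MSU}. Zakharevich \cite{Z} proved that time averages can diverge for that map, and N.~Ganikhodzhaev and Zanin \cite{GZ} extended this to general cyclic coefficients. R.~Ganikhodzhaev \cite{G} constructed Lyapunov functions that are products of powers of the population shares; see also Akin and Losert \cite{AL} on zero-sum games. These functions give the simplest proof known to us that the mixed fixed point is unstable, and we use them.

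A Lyapunov function drives the trajectory to the boundary, but does not say where on the boundary it goes. The usual next step is to cut the simplex into sectors and follow the itinerary through them \cite{JSV,S}. The closest argument to ours is that of Jamilov, Scheutzow and Vorkastner, written for a cubic analogue of the map (Props.~2.9 and 2.10 of Ref.~\cite{JSV}). They show that the limit set is infinite, define six sectors by the ordering of the rescaled shares, and find the permitted transitions near the boundary. They then show that no sector traps a trajectory, and return to the limit set to find the vertices in it.

Our simplification is to record only which rescaled share is smallest. That share tends to zero. When its index changes, two shares are small together, so the population is already near a vertex, and the growth rates at that vertex fix the direction of the change. No transition lemma or analysis of the limit set is needed. Of the earlier steps we keep only the monotonicity argument that rules out trapping. Writing the dynamics with a cross product reduces the rest of the classification to a few lines.

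Sec.~\ref{sec:model} recalls the model, and Sec.~\ref{sec:zero} contains the whole proof of the dichotomy, including the oscillation. Sec.~\ref{sec:mu} is a supplement that proves some of the numerical findings of Ref.~\cite{VR} on mutations. Sec.~\ref{sec:conc} reviews what is new and what remains unproved.

\section{The model}\label{sec:model}

The state of an infinite population is its vector of shares $\vp=(p_1,p_2,p_3)$ in the simplex
\[
\Delta^3=\{\vp\in\mathbb{R}^3:\ p_i\ge0,\ p_1+p_2+p_3=1\}.
\]
The vertices $\ve_1,\ve_2,\ve_3$ are the pure states. A state is interior if all its shares are positive. We write $\vp'$ for the successor of $\vp$, and $\vp_t=(p_{1t},p_{2t},p_{3t})$ for the state in period $t$.

Type $i$ earns $u_{ij}>0$ against type $j$, with $u_{ij}\ne u_{ji}$ for $i\ne j$. In each period all agents are paired at random, and each pair is replaced by two offspring. Parents of different types $i$ and $j$ have offspring of type $i$ with probability
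\[
\tilde u_{ij}=\frac{u_{ij}}{u_{ij}+u_{ji}},
\]
and parents of a common type pass it on. Each offspring then mutates to each of the other two types with probability $\mu/2$. Thus
\begin{equation}\label{model}
p_i'=\Big(1-\frac{3\mu}{2}\Big)\Big(p_i^2+2p_i\sum_{j\ne i}\tilde u_{ij}p_j\Big)+\frac{\mu}{2}.
\end{equation}
This is the model analyzed in Ref.~\cite{VR}, and all our results assume it.

\begin{mydef}
Type $i$ \emph{beats} type $j$ if $u_{ij}>u_{ji}$. A type is \emph{dominant} if it beats both others.
\end{mydef}

\begin{mydef}
A fixed point is \emph{evolutionarily stable} (ES) if every trajectory that starts sufficiently near it converges to it.
\end{mydef}

\section{The case of no mutations}\label{sec:zero}

Throughout this section $\mu=0$.

\subsection{The dynamics as a cross product}

Read indices modulo 3, and put
\[
c_i=2\tilde u_{i+1,i+2}-1,\qquad s=c_1+c_2+c_3 .
\]
Each $c_i$ is nonzero, and $\alpha:=\max_i|c_i|<1$. Since the shares sum to one, \eqref{model} becomes
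\begin{equation}\label{cross}
p_i'=p_i(1+g_i),\qquad \vg=\vp\times\vc .
\end{equation}
In coordinates, $g_i=c_{i+2}p_{i+1}-c_{i+1}p_{i+2}$. Hence $|g_i|\le\alpha$, and the set of types present never changes.

Type $i$ is dominant exactly when $c_{i+1}<0<c_{i+2}$. So there is no dominant type exactly when the $c_i$ all have the same sign.

\subsection{Fixed points and their stability}

\begin{thm}\label{fixed}
Let $\mu=0$. The three pure states are fixed points. If there is a dominant type, there are no others. Otherwise there is exactly one other, the interior point $\vq=\vc/s$.
\end{thm}

\begin{proof}
A state is fixed exactly when $g_i=0$ for every type present. This holds at the pure states. It fails if exactly two types are present, since the winner between them has $g_i>0$. If all three are present, it says that $\vp\times\vc=\mathbf{0}$, so that $\vp$ is a multiple of $\vc$. This is possible exactly when the $c_i$ have the same sign, and then $\vp=\vc/s$.
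\end{proof}

One estimate settles the stability of every pure state.

\begin{thm}\label{dominant}
Let $\mu=0$. The state $\ve_i$ is ES if and only if type $i$ is dominant. In that case $\vp_t\to\ve_i$ if and only if $p_{i0}>0$.
\end{thm}

\begin{proof}
Suppose that type $i$ is present and beats every other type present. With $a=\min_j|c_j|$, we have $g_i\ge a(1-p_i)$. So $p_{it}$ is nondecreasing, and
\[
1-p_{i,t+1}\le(1-ap_{i0})(1-p_{it}).
\]
Hence $\vp_t\to\ve_i$. Since an absent type stays absent, this proves the claims about a dominant type. If instead some type $j$ beats $i$, the same estimate sends every state strictly between $\ve_i$ and $\ve_j$ to $\ve_j$, so $\ve_i$ is not ES.
\end{proof}

The necessary condition $p_{i0}>0$ is omitted from the statement of global attraction in Thm.~2 of Ref.~\cite{VR}, although the proof there uses it.

Now suppose that no type is dominant. Label the types so that 1 beats 2, 2 beats 3, and 3 beats 1; then all $c_i>0$. Measure each share against its value at the mixed fixed point, $y_i=p_i/q_i$. The \emph{rarest type} $k_t$ is an index minimizing $y_{it}$, with ties broken arbitrarily.

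\begin{thm}\label{cyclic}
Let $\mu=0$, let no type be dominant, and label the types as above. For every interior $\vp_0\ne\vq$ there is an $r\in(0,1)$ such that:
\begin{itemize}
\item[(a)] $\min_i y_{it}\le r^t$ for all $t$. In particular, the trajectory approaches the boundary, and $\vq$ is not ES.
\item[(b)] The rarest type changes infinitely often. If $t$ is sufficiently large and $k_{t+1}\ne k_t=k$, then
\[
k_{t+1}=k-1,\qquad \vp_t=\ve_{k+1}+O(r^t).
\]
Thus the trajectory passes arbitrarily close to $\ve_1,\ve_3,\ve_2,\ve_1,\ldots$ in rotation.
\end{itemize}
\end{thm}

\begin{proof}
(a) Put $\Phi(\vz)=z_1^{q_1}z_2^{q_2}z_3^{q_3}$ and $\one=(1,1,1)$. By the weighted arithmetic--geometric mean inequality, $\Phi(\vz)<1$ whenever $\vz\ge\mathbf{0}$, $\vq\cdot\vz=1$ and $\vz\ne\one$. At any state $\vp\ne\vq$ this applies to $\vz=\vy$. It also applies to $\vz=\one+\vg$, because $\vg=s\,\vp\times\vq$ is nonzero and orthogonal to $\vq$.

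The compact set $K=\{\vp\in\Delta^3:\Phi(\vy)\le\Phi(\vy_0)\}$ therefore omits $\vq$, and $\Phi(\one+\vg)$ has a maximum $r<1$ on it. For $\vp\in K$, \eqref{cross} gives
\[
\Phi(\vy')=\Phi(\one+\vg)\,\Phi(\vy)\le r\,\Phi(\vy).
\]
So the trajectory stays in $K$, and $\min_iy_{it}\le\Phi(\vy_t)\le r^t$.

(b) At $\ve_1$ we have $\vg=(0,-c_3,c_2)$. Hence, at interior states,
\begin{equation}\label{corner}
y_2'<y_2\ \text{ and }\ y_3'>y_3\quad\text{near }\ve_1 .
\end{equation}

Suppose that $k_t=3$ for all large $t$. Then $y_{3t}\to0$ by (a). Also $g_1=sq_2q_3(y_2-y_3)\ge0$ for large $t$, so $p_{1t}$ has a positive limit. The trajectory thus converges to a fixed point with $p_1>0=p_3$, which is $\ve_1$ by Thm.~\ref{fixed}. But then \eqref{corner} contradicts $y_{3t}\to0$.

Next suppose that $\{k_t,k_{t+1}\}=\{2,3\}$. By (a) and the bound $y_i'\ge(1-\alpha)y_i$, both $y_{2t}$ and $y_{3t}$ are at most $r^t/(1-\alpha)$. Hence $\vp_t=\ve_1+O(r^t)$. For large $t$, \eqref{corner} shows that the minimum cannot pass from $y_2$ to $y_3$. So $k_t=3$ and $k_{t+1}=2$.

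Shifting the labels cyclically gives the remaining cases of both arguments.
\end{proof}

This completes the classification. The cross product also explains the spiral shape of the trajectories. Since $\vp\cdot\vg=0$, every interior $\vp\ne\vq$ satisfies
\[
\det(\vq,\vp,\vp')=-\frac{\vg\cdot\vp'}{s}=-\frac1s\sum_ip_ig_i^2<0,
\]
so every step turns about $\vq$ in the same sense.

\section{The case of a nonzero mutation rate}\label{sec:mu}

The findings of Ref.~\cite{VR} for $\mu>0$ are numerical. Those on uniqueness and local stability also have short proofs. Put $\nu=\mu/2$ and $\lambda=1-3\nu$, so that \eqref{model} reads
\begin{equation}\label{mut}
p_i'=\lambda p_i(1+g_i)+\nu .
\end{equation}
The signs of the $c_i$ are again arbitrary. For related continuous-time models, see Refs.~\cite{M,TS,ASI}.

\subsection{Existence and uniqueness of the fixed point}

The uniqueness proof below is the standard monotonicity argument for zero-sum games; compare Ref.~\cite{ASI}.

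\begin{thm}\label{unique}
For $0<\mu<2/3$ there is exactly one fixed point $\vq\in\Delta^3$, and $q_i>\nu$ for all $i$.
\end{thm}

\begin{proof}
A continuous map of $\Delta^3$ to itself has a fixed point $\vq$, by Brouwer's theorem. From \eqref{mut} we get first $q_i\ge\nu$, then $q_i>\nu$, and
\begin{equation}\label{balance}
\lambda\big(1+g_i(\vq)\big)=1-\nu/q_i .
\end{equation}
If $\vp$ is also fixed, subtracting the two versions of \eqref{balance} gives
\[
0=\lambda(\vp-\vq)\cdot[(\vp-\vq)\times\vc]=\nu\sum_i\frac{(p_i-q_i)^2}{p_iq_i}.
\]
Hence $\vp=\vq$.
\end{proof}

\subsection{Stability}

Let $J$ be the derivative of \eqref{mut} at $\vq$, acting on the tangent plane $v_1+v_2+v_3=0$. By the linearization theorem, $\vq$ is ES if both eigenvalues of $J$ have modulus less than one, and repelling if both have modulus greater than one. Put $\Pi=q_1q_2q_3$ and
\[
E=(\lambda s\Pi)^2-\nu\sum_iq_i^2(1-q_i-\nu).
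\]

\begin{thm}\label{local}
Let $0<\mu<2/3$. If $E<0$, then $\vq$ is ES. If $E>0$, then $\vq$ is repelling, with nonreal eigenvalues. Moreover:
\begin{itemize}
\item[(a)] if there is a dominant type, then $E<0$;
\item[(b)] if $\mu\ge2s^2/81$, then $E<0$;
\item[(c)] for given payoffs with no dominant type, $E>0$ for all sufficiently small $\mu$.
\end{itemize}
\end{thm}

\begin{proof}
By \eqref{balance}, $(J\vv)_i=(1-\nu/q_i)v_i+\lambda q_i(\vv\times\vc)_i$. In the Shahshahani inner product $\langle\vw,\vv\rangle=\sum_iw_iv_i/q_i$, this gives
\[
\langle\vw,J\vv\rangle=\sum_ih_iw_iv_i+\lambda\,\vw\cdot(\vv\times\vc),
\]
where $h_i=(1-\nu/q_i)/q_i$. Taking $\vw=\vv$ shows that any real eigenvalue is a weighted mean of the numbers $1-\nu/q_i$, and so lies in $(0,1)$.

In the basis $\ve_1-\ve_3$, $\ve_2-\ve_3$, this bilinear form has matrix
\[
\begin{pmatrix}h_1+h_3&h_3+\lambda s\\ h_3-\lambda s&h_2+h_3\end{pmatrix},
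\]
and the inner product has Gram determinant $1/\Pi$. Since
\[
\Pi h_{i+1}h_{i+2}=q_i-\nu q_i^2(1-q_i-\nu)/\Pi,
\]
we obtain
\[
\det J=\Pi\,(h_1h_2+h_2h_3+h_3h_1+\lambda^2s^2)=1+E/\Pi .
\]
Nonreal eigenvalues have squared modulus $\det J$, and real ones force $\det J<1$. This proves the first two assertions. For (a) and (b), note that $1-q_i>2\nu$ by Thm.~\ref{unique}.

(a) On $\Delta^3$ we have $g_{k+1}-g_{k+2}=c_k-sp_k$. So \eqref{balance} gives
\[
\lambda(c_k-sq_k)=\nu\,\frac{q_{k+1}-q_{k+2}}{q_{k+1}q_{k+2}} .
\]
The $c_i$ take both signs, so we may choose $k$ with $c_ks\le0$. Then $|s|q_k\le|c_k-sq_k|$, and
\[
(\lambda s\Pi)^2\le\nu^2(q_{k+1}-q_{k+2})^2<\nu^2\sum_iq_i^2 .
\]
As $1-q_i-\nu>\nu$, it follows that $E<0$.

(b) We have $1-q_i-\nu>(1-q_i)/2$. The arithmetic--geometric mean inequality gives $\Pi\le1/27$ and
\[
\sum_iq_i^2(1-q_i)=\sum_{i\ne j}q_i^2q_j\ge6\Pi .
\]
Hence $E<\Pi\,(s^2/27-3\nu)\le0$.

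(c) The formulas for $J$ also hold at $\mu=0$, $\vq=\vc/s$. There $E=(s\Pi)^2>0$, so $\det J>1$. Real eigenvalues would both equal one, so the eigenvalues are nonreal, and $J-I$ is invertible. By the implicit function theorem, this interior fixed point continues to small $\mu>0$. The continuation is the unique fixed point of Thm.~\ref{unique}, and $E>0$ by continuity.
\end{proof}

For the example $\tilde u_{12}=0.7$, $\tilde u_{13}=0.4$, $\tilde u_{23}=0.6$ of Ref.~\cite{VR}, we have $\vc=(0.2,0.2,0.4)$, and (b) guarantees stability for $0.016\le\mu<2/3$. As an approximate check on the criterion, set $\vq\approx\vc/s$ and $\lambda\approx1$, and neglect $\nu^2$. Then $E=0$ at $\mu\approx1/175\approx0.0057$, the critical rate found numerically there.

\section{Conclusions}\label{sec:conc}

\subsection{Review}

Thms.~\ref{fixed}--\ref{cyclic} prove the four theorems of Ref.~\cite{VR}, with the basin of the dominant type stated exactly. They also prove the oscillation observed there, for every interior trajectory other than the mixed fixed point. The proofs use no elimination, derivatives or eigenvalues.

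The arguments for Thms.~\ref{fixed}, \ref{dominant} and \ref{cyclic}(a) are compact versions of known ones, and we claim no new idea in them. The gain over the Volterra literature is the proof of Thm.~\ref{cyclic}(b), in which the changes of the rarest type give both the visits to the vertices and their order. That literature goes on to prove divergence of time averages, which we have not considered.

\subsection{Possibilities for future study}

Our stability results for $\mu>0$ are local. We have not proved three further numerical findings of Ref.~\cite{VR}: that a stable fixed point attracts every trajectory, that stability changes at only one mutation rate in the cyclic case, and that the bifurcation there is supercritical. By Thm.~\ref{local}, the second is a question about the sign of $E$ on the interval $0<\mu<2s^2/81$.

\end{document}
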